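# Characterizing the Sample Complexity of Linear Models with Combinatorial Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear models that map $p$ features to $d$ costs and then output the cheapest point of a feasible set $W\subseteq\{0,1\}^d$. When such a model is judged by the true cost of its decision, the known sample complexity bounds scale as $d^2p$ from above and at best $dp$ from below. We close this gap up to a factor $d^{o(1)}$ and find that the answer depends on the precision of the features. With $b$-bit features, and under mild lower bounds on $b$ and $p$, the worst-case sample complexity is $d^{1-o(1)}p\min\{b,d\}/\epsilon^2$. Empirical risk minimization attains the upper bound for every feasible set and every bounded loss. The lower bound applies to every learner and holds already for the knapsack problem. The same characterization holds for structured prediction under the Hamming loss.

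## 1 Introduction

Many learned systems end with a call to a combinatorial solver. A model predicts travel times, item values or tag scores, and the solver turns them into a route, a packing or a parse. Training the model for the quality of that final output is called decision-focused learning, or predict-then-optimize, in operations research. In machine learning it is called structured prediction.

The basic model in both areas predicts the costs $Bx$ for a matrix $B\in\mathbb R^{d\times p}$. Its standard generalization bound multiplies the number of parameters, $dp$, by the logarithm of the number of feasible solutions. That logarithm is usually of order $d$. With a thousand decision variables, the bound therefore asks for about a thousand times more data than the parameter count suggests. This paper determines when the extra factor is needed for combinatorial problems.

We make three contributions:

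1. We show that with $b$-bit features, where $b\ge\log(dp)$, the extra factor is $O(\min\{b,d\})$ for every feasible set and every bounded loss.
2. We construct knapsack problems on which every learner pays this factor, up to $d^{o(1)}$. With real features, they require $d^{2-o(1)}p/\epsilon^2$ samples.
3. We prove the same lower bound for the Hamming loss. Thus giving partial credit can raise the sample complexity of structured prediction by a factor $d^{1-o(1)}$ over demanding an exact match.

Sections 2 and 3 give the background and the model. Section 4 states the characterization and outlines its proof, Section 5 applies it to structured prediction, and Section 6 describes what remains open. Full proofs of the two main lemmas are in the appendices.

### 1.1 Related Works

Elmachtoub and Grigas (2022) introduced the Smart Predict-then-Optimize (SPO) loss. For linear models over a polytope with $N$ vertices, El Balghiti et al. (2019, 2023) proved a generalization bound of order $\sqrt{dp\log(mN)/m}$ from $m$ samples. Their conference paper asks for matching lower bounds and for problem structure that improves the rate. Hu et al. (2022) removed the $\log m$ and observed that $\log N$ is generally of order $d$. They also proved a lower bound in terms of the Natarajan dimension of the decision rules. That dimension is at most $dp$, so their bound cannot account for the extra factor. Ye et al. (2026) replace $d$ by an intrinsic dimension and then apply the same Natarajan upper bound. We address both questions of El Balghiti et al. for $0/1$ feasible sets.

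In structured prediction, Collins (2004) asked whether learning bounds must depend on the number of candidate outputs. Daniely and Shalev-Shwartz (2014) showed that under the exact-match loss they need not. Bello et al. (2019) give lower bounds for factor graph models in terms of a VC-type dimension.

Our starting point is the study of forgiving 0-1 losses by Trauger, Trauger and Tewari (2025). They merge the outputs that a loss cannot tell apart and show that the Natarajan dimension of the merged class governs learnability. They also show, with a specially built class, that merging can increase this dimension. We show that merging increases it by almost the largest possible factor for linear models followed by a knapsack solver.

Several of our tools are classical. Storing many bits in one real parameter is the bit extraction method of Goldberg and Jerrum (1995) and Bartlett et al. (1998). Our way of retrieving one parameter among many, through derivatives of polynomials, was suggested by the private information retrieval schemes of Woodruff and Yekhanin (2005) and Dvir and Gopi (2016). Packing many equations into one knapsack constraint goes back at least to Karp (1972). The upper bound is the easier half. It adapts the argument of Chow (1961) for threshold functions, and is close to the Newton polytope counts of Pachter and Sturmfels (2004) and Elizalde and Woods (2007).

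## 2 Background and Notation

Logarithms are base two, and we make the usual measurability assumptions. Let $\mathcal H\subseteq\mathcal Z^{\mathcal X}$ be a hypothesis class and let $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ be a loss.

**Definition 1 (Sample complexity).** The agnostic sample complexity is the least $m$ for which some algorithm, given $m$ independent examples from any distribution on $\mathcal X\times\mathcal Y$, returns with probability at least $1-\delta$ a rule $\hat h$ satisfying
$$\mathbb E\,\ell(\hat h(x),y)\le\inf_{h\in\mathcal H}\mathbb E\,\ell(h(x),y)+\epsilon .$$
The algorithm may be randomized, and $\hat h$ need not belong to $\mathcal H$.

We use two standard results.

**Fact 1** (Talagrand, 1994; Li et al., 2001). If the functions $(x,y)\mapsto\ell(h(x),y)$ have pseudo-dimension at most $V$, then empirical risk minimization (ERM) succeeds with $O((V+\log(1/\delta))/\epsilon^2)$ examples.

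**Fact 2** (Anthony and Bartlett, 1999, Theorem 5.2). For $\epsilon,\delta<1/64$, agnostically learning the class of all binary functions on $V\ge1$ points requires $\Omega((V+\log(1/\delta))/\epsilon^2)$ examples.

Fact 2 is proved by averaging over distributions, so it covers randomized algorithms. After halving $\epsilon$, it also covers predictions $z\in[0,1]$ under the loss $|z-y|$. Indeed, at a point where the label is $1$ with probability $\pi$ and the best label is $y^*$, the excess loss of $z$ is $|2\pi-1|\,|z-y^*|$. Rounding $z$ at most doubles this quantity.

**Definition 2 (Natarajan dimension; Natarajan, 1989).** A class shatters $x_1,\dots,x_V$ if there are outputs $z_i^0\ne z_i^1$ such that, for every $\beta\in\{0,1\}^V$, some hypothesis maps each $x_i$ to $z_i^{\beta_i}$. The largest such $V$ is $\mathrm{Ndim}(\mathcal H)$.

**Definition 3 (Generalized Natarajan dimension; Trauger et al., 2025).** For a loss with values in $\{0,1\}$, let $\sigma(z)=\{y:\ell(z,y)=0\}$. Then $\mathrm{GNdim}(\mathcal H,\ell)=\mathrm{Ndim}(\sigma\circ\mathcal H)$.

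## 3 Setup

Our learning problems have three ingredients:

- The outputs form a nonempty set $W\subseteq\{0,1\}^d$, with a fixed order for breaking ties.
- The inputs are the integer vectors in $[-2^b,2^b]^p$. We write $b=\infty$ when all of $\mathbb R^p$ is allowed.
- The class is $\mathcal H_W=\{h_B:B\in\mathbb R^{d\times p}\}$, where $h_B(x)$ is the first minimizer of $w^\top Bx$ over $w\in W$.

The first item covers paths, matchings, tours and all other $0/1$ programs. We call $W$ a *knapsack set* if $W=\{w\in\{0,1\}^d:a^\top w\le a_0\}$ for positive integer weights $a$ and capacity $a_0$.

The second item covers fixed-point features, since multiplying $x$ by a positive number does not change $h_B(x)$. Only the features have limited precision. The entries of $B$ are arbitrary real numbers.

Our main loss is the SPO loss. The label is a cost vector $c\in\mathbb R^d$, and
$$\ell_{\rm SPO}(w,c)=c^\top w-\min_{w'\in W}c^\top w' .$$
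As in El Balghiti et al., the scale of $c$ is measured by $\max_{W}c^\top w-\min_Wc^\top w$, which we require to be at most $1$.

## 4 The Dimension of the Merged Class

Fix a coordinate $\kappa$ that takes both values on $W$, and let $e_\kappa$ be the corresponding unit vector. Suppose the cost is always $e_\kappa$ or $-e_\kappa$, and call these labels $y=0$ and $y=1$. The SPO loss becomes
$$\ell_\kappa(w,y)=|w_\kappa-y| .$$
This is a forgiving 0-1 loss with $\sigma(w)=\{w_\kappa\}$, so it merges all feasible solutions into two classes. Hence $\mathrm{GNdim}(\mathcal H_W,\ell_\kappa)$ is the VC dimension of the functions $x\mapsto h_B(x)_\kappa$. The next lemma is the two-class case of the lower bound of Trauger et al.

**Lemma 1.** If $V=\mathrm{GNdim}(\mathcal H_W,\ell_\kappa)\ge1$ and $\epsilon,\delta<1/128$, then learning $\mathcal H_W$ under the SPO loss requires $\Omega((V+\log(1/\delta))/\epsilon^2)$ examples. This holds even if the learner may output points of the convex hull of $W$.

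*Proof.* Take any distribution of binary labels on $V$ shattered points, and replace the labels by the costs $\pm e_\kappa$. The class contains a rule that is Bayes optimal for this distribution. The $\kappa$-th coordinate of an SPO learner's output therefore solves the binary problem with predictions in $[0,1]$ and the same excess risk. Apply Fact 2. ∎

### 4.1 Characterizing the Sample Complexity

**Theorem 1.** There is an absolute constant $C$ such that the following statements hold for $d\ge C$, $\log(dp)\le b\le\infty$ and $\epsilon,\delta<1/512$.

1. For every $W\subseteq\{0,1\}^d$ and every loss with values in $[0,1]$, ERM learns $\mathcal H_W$ with sample size
$$O\!\left(\frac{dp\min\{b,d\}+\log(1/\delta)}{\epsilon^2}\right).$$
2. If $p\ge2^{C\sqrt{\log d}}$, there is a knapsack set $W\subseteq\{0,1\}^d$ for which the sample complexity under the SPO loss is
$$\Omega\!\left(\frac{2^{-C\sqrt{\log d}}\;dp\min\{b,d\}+\log(1/\delta)}{\epsilon^2}\right).$$
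3. For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, whenever $d\ge C_\eta$ and $p\ge C_\eta\log d$, the conclusion of part 2 holds with $d^{-\eta}$ in place of $2^{-C\sqrt{\log d}}$.

Lemma 2 shows that this many examples are necessary, and Lemma 3 shows that they suffice.

**Lemma 2.** Under the hypotheses of part 2, there are a knapsack set $W$ and a coordinate $\kappa$ with
$$\mathrm{GNdim}(\mathcal H_W,\ell_\kappa)\ge2^{-C\sqrt{\log d}}\,dp\min\{b,d\}.$$
Under the hypotheses of part 3, the same holds with the factor $d^{-\eta}$. In both cases, one fixed feature equals $1$ on all the shattered points, and every minimizer used in the shattering is unique.

*Proof sketch.* Suppose the solver chooses an integer $t$ to minimize $t^2-2(kA+j)t$. Here $A$ is a $k$-bit number stored in $B$, and $j<k$ is a feature. The solver picks $t=kA+j$, and the constraints can force $w_\kappa$ to equal the $j$-th bit of $A$. One stored number then shatters $k$ points.

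The difficulty is that the decision variables are binary. The direct way to form the product $At$ gives the binary digits of $t$ the costs $A,2A,4A,\dots$. This spends at least $k$ entries of $B$ on $k$ bits and gains nothing.

We instead let $K$ stored numbers share the same $K^{1+o(1)}$ variables. We write $t=P_t(\chi)$ for a polynomial $P_t$ with $0/1$ coefficients and a fixed point $\chi$ with very large coordinates. To address the $g$-th stored number, we multiply $P_t$ by $(\lambda_g-\lambda_g(\chi))^\Delta$, where $\lambda_g$ is a linear form. The derivatives of order $\Delta$ of this product at $\chi$ are those of $t\lambda_g^\Delta$, and we choose the forms $\lambda_g^\Delta$ to be linearly independent. A single linear functional can therefore return $t$ times the $g$-th stored number, for every $g$.

The binomial theorem splits the product into only $\Delta+1$ terms. Each is a polynomial with short integer coefficients, which we place in the decision, times a large power of $\lambda_g(\chi)$, which we place in the features. We can take $K=d^{1-o(1)}$, $\Delta=d^{o(1)}$ and $k=\min\{b,d\}/d^{o(1)}$, and repeat the construction on about $p/\Delta$ blocks of features. The full proof is in Appendix A. ∎

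**Lemma 3.** For every $W$ and every loss, the loss class of $\mathcal H_W$ has pseudo-dimension $O(dp\min\{b+\log(dp),\,d\})$.

The proof, in Appendix B, shows that the decisions $w_1,\dots,w_m$ on a sample are determined by the single matrix $\sum_iw_ix_i^\top$. Lemma 3 and Fact 1 give part 1 of Theorem 1. Lemmas 1 and 2 give parts 2 and 3.

### 4.2 Relation to the Natarajan Dimension

For every $W$ and every precision, $\mathrm{Ndim}(\mathcal H_W)\le dp$ (El Balghiti et al., 2023; Hu et al., 2022). The merged class behaves differently.

**Corollary 1.** For $d\ge C$, $p\ge2^{C\sqrt{\log d}}$ and $b\ge\log(dp)$,
$$\max_{W,\kappa}\ \mathrm{GNdim}(\mathcal H_W,\ell_\kappa)=d^{1-o(1)}\,p\min\{b,d\}.$$

*Proof.* The lower bound is Lemma 2. For the upper bound, attach the label $0$ to each shattered point. The loss class shatters the resulting examples, so Lemma 3 applies. ∎

The two dimensions differ because Natarajan shattering allows only two fixed solutions at each input. After merging, different hypotheses may realize the same bit through exponentially many different solutions.

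Some condition on $p$ is needed. When $p=1$, the decision depends only on the sign of $x$. Then $|\mathcal H_W|\le4^d$, and both dimensions are at most $2d$ at every precision.

## 5 Applications to Structured Prediction

### 5.1 The Hamming Loss

Here the label is itself a feasible output $y\in W$, and the loss is $\|w-y\|_1/d$.

**Corollary 2.** Parts 2 and 3 of Theorem 1 hold for the Hamming loss, with adjusted constants and with a set $W'\subseteq\{0,1\}^d$ that need not be a knapsack set.

*Proof.* Let $d_1=\lfloor(d-2)/2\rfloor$ and $d_2=d-2-d_1\ge d/4$. Take $W\subseteq\{0,1\}^{d_1}$, $\kappa$ and the shattered points from Lemma 2. Define
$$W'=\{(w,\ w_\kappa\mathbf 1_{d_2},\ 0,\ 0):w\in W\}\ \cup\ \{(z\mathbf 1_{d_1},\ s\mathbf 1_{d_2},\ z,\ 1-z):z,s\in\{0,1\}\}.$$
Extend each matrix used in the shattering by giving the middle block cost zero. Using the constant feature, give the last two coordinates a large positive cost. The extended model outputs $(h_B(x),h_B(x)_\kappa\mathbf 1_{d_2},0,0)$, so its middle block realizes every binary pattern on the shattered points.

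Given a binary example $(x,s)$, draw a fair bit $z$ and use the label $(z\mathbf 1_{d_1},s\mathbf 1_{d_2},z,1-z)$. Averaged over $z$, an output whose middle block has mean $\bar v$ has loss
$$\frac{d_1+2}{2d}+\frac{d_2}{d}\,|\bar v-s| .$$
Hamming excess risk $\epsilon$ therefore gives binary excess risk at most $4\epsilon$, with predictions in $[0,1]$. Apply Fact 2. ∎

Under the exact-match loss, with ties counted as errors, $O((dp\log(dp/\epsilon)+\log(1/\delta))/\epsilon^2)$ examples suffice at any precision (Daniely and Shalev-Shwartz, 2014). For fixed $\epsilon,\delta$, real features and $p=d$, the Hamming loss can thus require $d^{1-o(1)}$ times as many examples for the same class.

### 5.2 General Feature Maps

Suppose each input $x$ has its own finite ordered set of candidates $W(x)$. Let $h_\theta(x)$ be the first minimizer of $\theta^\top\Psi(x,w)$ over $W(x)$, where $\theta\in\mathbb R^D$. Appendix B.1 is written in this generality, and together with Fact 1 it gives the following.

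**Corollary 3.** If $\Psi$ has integer entries of absolute value at most $2^b$, where $b\ge1$, then under every loss with values in $[0,1]$, ERM succeeds with $O((D(b+\log D)+\log(1/\delta))/\epsilon^2)$ examples.

When the features are counts, as in parsing, this bound is logarithmic in the largest count and does not otherwise depend on the number of candidates.

## 6 Conclusion and Future Work

In the worst case, a linear model followed by a combinatorial solver needs about $\min\{b,d\}/\epsilon^2$ examples per parameter. The quadratic dependence on $d$ is unavoidable for real features, up to $d^{o(1)}$, and it disappears when the features have logarithmic precision.

Three questions remain. Our bounds differ by a factor $2^{O(\sqrt{\log d})}$, and we do not know whether it can be removed. We do not determine the answer for real features when $2\le p=o(\log d)$. Finally, our lower bound is a worst case over feasible sets and uses knapsack weights with $O(d)$ bits. It does not apply to particular problems such as shortest paths or matchings, which may need fewer examples.

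## A Proof of the Lower Bound (Lemma 2)

Fix an integer $r\ge1$ and a power of two $R\ge2$, and put
$$K=R^r,\qquad \Delta=rR\ge2 .$$
Let $k$ be a power of two with $1\le k\le K/2$, and put $n=k+\log k\le K$. These parameters are chosen in Section A.4.

Throughout, $g$ and $g'$ range over $\{0,\dots,K-1\}$, and $t$ ranges over $\{0,\dots,2^n-1\}$. For an integer $0\le\nu<K$, we write $\nu_1,\dots,\nu_r$ for its base-$R$ digits, so that $\nu=\sum_j\nu_jR^{j-1}$. We write $\mathrm{bit}_\nu(t)$ for the coefficient of $2^\nu$ in the binary expansion of $t$.

Since $2^n=k2^k$, each $t$ is uniquely of the form $kA+j$ with $0\le A<2^k$ and $0\le j<k$. Define $\mu(t)=\mathrm{bit}_j(A)$.

### A.1 Selecting One Stored Number

**Lemma 4.** There are nonnegative integer vectors $u(g,t)$ of a common length, nonnegative integer vectors $\xi_g$ of length $\Delta+1$, and real matrices $E_{g'}$ with the following properties.

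1. For all $g,g',t$, we have $u(g,t)^\top E_{g'}\,\xi_g=t\cdot\mathbf 1[g=g']$.
2. The entries of $\xi_g$ are at most $(\Delta2^n)^\Delta$. If $n=1$, they are $0$ or $1$.
3. A Boolean circuit with $7^rK\Delta^{O(1)}$ gates computes all binary digits of $u(g,t)$ from those of $g$ and $t$.

*Proof.* We work with real polynomials in $T=(T_0,\dots,T_r)$. Define
$$\lambda_g=T_0+\sum_{j=1}^rg_jT_j,\qquad P_t=\sum_{\nu=0}^{n-1}\mathrm{bit}_\nu(t)\prod_{j=1}^rT_j^{\nu_j}.$$
Define a point $\chi$ as follows. Set $\chi_0=0$. For $j\ge1$, set $\chi_j=2^{R^{j-1}}$ if $R^{j-1}<n$, and $\chi_j=0$ otherwise. We use the convention $0^0=1$.

If $\nu<n$ and $\nu_j\ne0$, then $R^{j-1}<n$. Hence $\prod_j\chi_j^{\nu_j}=2^\nu$, and so $P_t(\chi)=t$. Put $\theta_g=\lambda_g(\chi)$. This is an integer in $[0,\Delta2^n]$, and it is $0$ when $n=1$.

*Separating the forms $\lambda_g^\Delta$.* Let $\alpha\in\{0,\dots,R-1\}^r$, so that $|\alpha|\le\Delta$. The coefficient of $T_0^{\Delta-|\alpha|}\prod_jT_j^{\alpha_j}$ in $\lambda_g^\Delta$ equals $\prod_jg_j^{\alpha_j}$ times a positive multinomial coefficient that does not depend on $g$. Lagrange interpolation gives
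$$\mathbf 1[g=g']=\prod_{j=1}^r\ \prod_{\substack{0\le v<R\\ v\ne g'_j}}\frac{g_j-v}{g'_j-v}.$$
For fixed $g'$, the right side is a linear combination of the monomials $\prod_jg_j^{\alpha_j}$. There is therefore a linear functional $\phi_{g'}$ on homogeneous polynomials of degree $\Delta$ such that
$$\phi_{g'}(\lambda_g^\Delta)=\mathbf 1[g=g']\quad\text{for all }g .$$

*Shifting to $\chi$.* For a polynomial $Q$, let $\Phi_{g'}(Q)$ be $\phi_{g'}$ applied to the homogeneous part of degree $\Delta$ of $Q(\chi+T)$. This is linear in $Q$. For $Q=P_t\,(\lambda_g-\theta_g)^\Delta$ we have
$$Q(\chi+T)=P_t(\chi+T)\,\lambda_g(T)^\Delta .$$
The second factor is homogeneous of degree $\Delta$, so the part of degree $\Delta$ is $P_t(\chi)\lambda_g^\Delta=t\lambda_g^\Delta$. Thus $\Phi_{g'}(Q)=t\cdot\mathbf 1[g=g']$. Expanding $Q$ by the binomial theorem gives
$$t\cdot\mathbf 1[g=g']=\sum_{l=0}^\Delta(-1)^{\Delta-l}\binom\Delta l\,\Phi_{g'}\!\left(P_t\lambda_g^l\right)\theta_g^{\Delta-l}.\tag{1}$$

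*Defining the vectors.* Each $P_t\lambda_g^l$ has degree at most $2\Delta$ and nonnegative integer coefficients. Let $u(g,t)$ consist of $\Delta+1$ blocks, where block $l$ lists the coefficients of $P_t\lambda_g^l$ on all monomials of degree at most $2\Delta$. Let $\xi_g=(\theta_g^{\Delta-l})_{l=0}^\Delta$. Let column $l$ of $E_{g'}$ represent the functional $(-1)^{\Delta-l}\binom\Delta l\Phi_{g'}$ on block $l$, and be zero on the other blocks. Property 1 is then equation (1), and property 2 follows from the bound on $\theta_g$.

*Counting gates.* The number of monomials in a block is
$$\binom{2\Delta+r+1}{r+1}\le\big(e(2R+1)\big)^{r+1}\le(7R)^{r+1}\le7^rK\cdot7\Delta .$$
Because $P_t$ has $0/1$ coefficients, each coefficient of $P_t\lambda_g^l$ is at most the sum of the coefficients of $\lambda_g^l$. That sum is at most $(1+r(R-1))^\Delta\le\Delta^\Delta$, so each coefficient has at most $\Delta^2$ bits.

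The entries of block $0$ are bits of $t$ or zeros. Each entry of block $l+1$ is a sum of at most $r+1$ entries of block $l$, each multiplied by $1$ or by a digit $g_j$. Since $R$ is a power of two, these digits are substrings of the binary expansion of $g$. Each entry therefore costs $\Delta^{O(1)}$ gates, which proves property 3. ∎

### A.2 Building the Knapsack

**Lemma 5.** There is an absolute constant $C_0$ with the following property. If $d\ge7^rK\Delta^{C_0}$, then there are a knapsack set $W=\{w\in\{0,1\}^d:a^\top w\le a_0\}$, a linear map $\Pi$ and a coordinate $\kappa$ such that:

1. the points of $W$ with $a^\top w=a_0$ are in bijection with the pairs $(g,t)$;
2. the point $w(g,t)$ corresponding to $(g,t)$ satisfies
$$\Pi\,w(g,t)=\big(u(g,t),\,t,\,t^2,\,g,\,g^2\big),\qquad w(g,t)_\kappa=\mu(t).$$

*Proof.* Extend the circuit of Lemma 4 so that it also computes $\mu(t)$ and the binary digits of $t^2$ and $g^2$. Squaring an $n$-bit integer takes $O(n\log^2(2n))$ gates (Schönhage and Strassen, 1971), and $\mu$ is a multiplexer on $k$ bits. Since $k\le n\le K$ and $\log K\le\Delta$, the whole circuit has $G\le7^rK\Delta^{O(1)}$ gates. We may assume that all gates are NAND gates and that every input feeds a gate.

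Introduce a binary variable for each input and each gate output, and one slack variable for each gate. This gives at most $4G$ variables, which is at most $d$ when $C_0$ is large enough.

Suppose gate $i$ has inputs $v,v'$, output $z$ and slack $z'$. Put
$$L_i(w)=v+v'+2z+z'\in\{0,\dots,5\}.$$
Checking the cases $v+v'=0,1,2$ shows that $L_i(w)=3$ exactly when $z=\mathrm{NAND}(v,v')$ and $z'=\mathbf 1[v=v']$. Define the weights and the capacity by
$$a^\top w=\sum_{i=1}^G6^{i}L_i(w),\qquad a_0=3\sum_{i=1}^G6^i .$$
Base-six expansions are unique, so $a^\top w=a_0$ exactly when every $L_i(w)$ equals $3$. Each input $(g,t)$ extends to exactly one such $w$.

Let $\Pi$ reassemble the integers from their binary digits, and let $\kappa$ index the variable carrying $\mu(t)$. To reach exactly $d$ variables, add items of weight $a_0+1$, which no feasible solution contains. ∎

### A.3 Shattering

Let $q\ge1$ satisfy $q(\Delta+1)+3\le p$. Write a feature vector as
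$$x=(x^1,\dots,x^q,\ x_{\rm one},\ x_{\rm bit},\ x_{\rm addr}),$$
where each block $x^i$ has length $\Delta+1$. Any remaining coordinates are set to zero and ignored.

For $0\le g<K$, $1\le i\le q$ and $0\le j<k$, let $x(g,i,j)$ be the vector with $x^i=\xi_g$, all other blocks zero, and $(x_{\rm one},x_{\rm bit},x_{\rm addr})=(1,j,g)$.

**Lemma 6.** Let $W$ be as in Lemma 5. For every choice of bits $\beta(g,i,j)$, there is a matrix $B$ such that, at each point $x=x(g,i,j)$, the minimizer of $w^\top Bx$ over $W$ is unique and has $w_\kappa=\beta(g,i,j)$.

*Proof.* Put $A_{g,i}=\sum_{j<k}\beta(g,i,j)2^j$. For any $w\in\mathbb R^d$, name the components of $\Pi w$ as $(u,\tau_1,\tau_2,\gamma_1,\gamma_2)$. For constants $\Lambda,\Lambda'>0$, define
$$F(w,x)=-\Lambda'x_{\rm one}\,a^\top w+\Lambda\,(x_{\rm one}\gamma_2-2x_{\rm addr}\gamma_1)+F_0(w,x),$$
where
$$F_0(w,x)=x_{\rm one}\tau_2-2x_{\rm bit}\tau_1-2k\sum_{i'=1}^q\sum_{g'=0}^{K-1}A_{g',i'}\;u^\top E_{g'}\,x^{i'} .$$
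The function $F$ is bilinear, so it equals $w^\top Bx$ for some $B\in\mathbb R^{d\times p}$.

Fix $x=x(\bar g,i,j)$. On the solutions that fill the knapsack exactly,
$$F(w(g,t),x)=-\Lambda'a_0+\Lambda\big((g-\bar g)^2-\bar g^2\big)+F_0(w(g,t),x).$$
There are finitely many points and solutions, and $F_0$ does not depend on $\Lambda$ or $\Lambda'$. Choose $\Lambda$ so large that, at every point, each minimizer among these solutions has $g=\bar g$. Every other $w\in W$ has $a^\top w\le a_0-1$, so we can then choose $\Lambda'$ so large that no such $w$ is a minimizer at any point.

It remains to minimize over $t$. By property 1 of Lemma 4,
$$F_0(w(\bar g,t),x)=t^2-2\,(kA_{\bar g,i}+j)\,t .$$
The unique minimizer is $t=kA_{\bar g,i}+j$, which lies in the allowed range. At this solution,
$$w_\kappa=\mu(t)=\mathrm{bit}_j(A_{\bar g,i})=\beta(\bar g,i,j).\qquad∎$$

In particular, the points $x(g,i,j)$ are distinct. If their entries are at most $2^b$, then $\mathrm{GNdim}(\mathcal H_W,\ell_\kappa)\ge Kqk$.

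### A.4 Choosing the Parameters

Suppose that $d\ge7^rK\Delta^{C_0}$, $p\ge8\Delta$ and $b\ge\log d$. Take
$$q=\left\lfloor\frac{p-3}{\Delta+1}\right\rfloor\ge\frac p{4\Delta}.$$
The features $1,j,g$ are at most $K\le d\le2^b$. We choose $k$ so that the entries of $\xi_g$ are also at most $2^b$.

- If $b\ge2\Delta^2$, let $k$ be the largest power of two not exceeding $\min\{K/2,\ b/(4\Delta)\}$. This minimum is at least $1$. Since $n\le2k$, we have $\Delta(n+\log\Delta)\le2k\Delta+\Delta^2\le b$, as required by property 2 of Lemma 4.
- If $b<2\Delta^2$, let $k=1$. Then $n=1$, and the entries of $\xi_g$ are $0$ or $1$.

In both cases $k\ge\min\{K,b\}/(4\Delta^2)$. Since $\min\{K,b\}\ge(K/d)\min\{b,d\}$, Lemma 6 gives
$$\mathrm{GNdim}(\mathcal H_W,\ell_\kappa)\ \ge\ \frac{(K/d)^2}{16\Delta^3}\cdot dp\min\{b,d\}.\tag{2}$$

*The bound for part 2.* Take $R=2^r$, so that $K=2^{r^2}$ and $\Delta\le4^r$. With $C_1=3+2C_0$, we have $7^rK\Delta^{C_0}\le2^{r^2+C_1r}$. Let $r$ be the largest integer with $2^{r^2+C_1r}\le d$. For large $d$, it satisfies $1\le r\le\sqrt{\log d}$. Maximality gives
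$$d<2^{(r+1)^2+C_1(r+1)}=K\cdot2^{O(r)}.$$
Thus both $d/K$ and $\Delta$ are $2^{O(\sqrt{\log d})}$. For a large enough $C$, the hypothesis $p\ge2^{C\sqrt{\log d}}$ implies $p\ge8\Delta$, and (2) gives the claim.

*The bound for part 3.* Fix a power of two $R$ with $R^{\eta/4}\ge7$. Let $r$ be the largest integer with $(7R)^r(rR)^{C_0}\le d$. For large $d$ we have $1\le r\le\log d$, so $\Delta\le R\log d$ and it suffices that $p\ge8R\log d$. Maximality gives
$$d<K^{1+\eta/4}\cdot7R\,(2R\log d)^{C_0}.$$
For $d$ large in terms of $\eta$, it follows that $K\ge d^{1-\eta/3}$ and $16\Delta^3\le d^{\eta/3}$. The first factor in (2) is then at least $d^{-\eta}$. This completes the proof of Lemma 2. ∎

## B Proof of the Upper Bound (Lemma 3)

Let $\Gamma(m)$ be the largest number of decision sequences $(h(x_1),\dots,h(x_m))$ that the class produces on $m$ inputs. The loss on a fixed example depends only on the decision. Hence, if the loss class pseudo-shatters $V$ examples, then $2^V\le\Gamma(V)$. We bound $\Gamma$ in two ways, and use the inequality $\log s\le s/2+1$ for $s>0$.

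### B.1 Features of Bounded Precision

We work in the setting of Section 5.2. The class $\mathcal H_W$ is the case $\Psi(x,w)=wx^\top$ and $D=dp$.

Let $\theta$ and $\theta'$ produce the decisions $(w_i)$ and $(w_i')$ on $x_1,\dots,x_m$, and suppose that
$$\sum_i\Psi(x_i,w_i)=\sum_i\Psi(x_i,w_i').$$
The numbers $\theta^\top(\Psi(x_i,w_i')-\Psi(x_i,w_i))$ are nonnegative, because $w_i$ is optimal for $\theta$. They sum to zero, so they all vanish. Thus $w_i'$ is also optimal for $\theta$ at $x_i$, and $w_i$ comes no later than $w_i'$ in the tie-breaking order. Exchanging the roles of $\theta$ and $\theta'$ gives $w_i=w_i'$ for every $i$.

The decision sequence is therefore determined by an integer vector with $D$ entries in $[-m2^b,m2^b]$, and so
$$\Gamma(m)\le(2^{b+2}m)^D .$$
Put $s=V/D$. The inequality $2^V\le\Gamma(V)$ gives $s\le b+2+\log D+\log s$. Hence $V\le2D(b+3+\log D)$.

### B.2 Features of Arbitrary Precision

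This bound is known (Hu et al., 2022), and we include a proof for completeness. Let $D=dp$. The decisions of $h_B$ on $m$ inputs are determined by the signs, in $\{-,0,+\}$, of the forms $(w-w')^\top Bx_i$ with $w,w'\in W$. These are at most $H=m4^d$ linear forms in $D$ variables. For $m\ge D$, the standard bound on the number of faces of a hyperplane arrangement gives
$$\Gamma(m)\le\sum_{i=0}^D2^i\binom Hi\le\left(\frac{2eH}{D}\right)^{D}.$$
If $s=V/D\ge1$, then $2^V\le\Gamma(V)$ gives $s\le2d+3+\log s$. In all cases, therefore, $V\le(4d+8)\,dp$. Together with Section B.1, this proves Lemma 3. ∎
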